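# A Short Proof of the Identification Theorem for Conditional Interventional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the theorem of Shpitser and Pearl that reduces the identification of a conditional causal effect to that of a joint effect. We prove it from the chain rule and a single transformation of causal models, which hides a conditioning variable behind a random bit and delivers that bit to the outcome. The proof uses no hedges, no C-components and no completeness result for unconditional effects. With a little noise added, it also covers strictly positive distributions and identification from experiments.

## 1 Introduction

A causal diagram records which variables may influence one another directly, and which may share hidden causes. Given the diagram and the distribution $P$ of the observed variables, one would like to predict the distribution $P_{\mathbf x}$ that results from an action $do(\mathbf x)$. An effect that is determined by the diagram and $P$ is called *identifiable*.

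For joint effects $P_{\mathbf x}(\mathbf y)$, identifiability was characterized in [Shpitser & Pearl, 2006a], [Huang & Valtorta, 2006]. Conditional effects $P_{\mathbf x}(\mathbf y|\mathbf w)$ were studied in [Tian, 2004] and settled in [Shpitser & Pearl, 2006b]. The main theorem of the latter paper (Theorem 6 there) first uses rule 2 of $do$-calculus to turn as many observations as possible into actions. This gives $P_{\mathbf x}(\mathbf y|\mathbf w)=P_{\mathbf x,\mathbf z}(\mathbf y|\mathbf r)$, where $\mathbf R=\mathbf W\setminus\mathbf Z$. The theorem asserts that this effect is identifiable exactly when the joint effect $P_{\mathbf x,\mathbf z}(\mathbf y,\mathbf r)$ is.

The difficulty is to exclude cancellation, since a ratio of two unidentifiable quantities could be identifiable. The original proof starts from a *hedge*, the graphical obstruction to identifying a joint effect. It extends a particular pair of counterexample models along a back-door path, by an induction with several inductive cases and several base cases. The result has since been carried to wider settings [Malinsky, Shpitser, & Richardson, 2019], [Lee, Correa, & Bareinboim, 2020]. A proof for positive distributions appears in [Kivva, Etesami, & Kiyavash, 2023]. It too rests on the unconditional theory, explicit counterexamples and a case analysis.

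Our proof never asks why an effect fails to be identifiable. List $\mathbf R$ in topological order as $R_1,\dots,R_q$. Then

$$P_{\mathbf x,\mathbf z}(\mathbf y,\mathbf r)=P_{\mathbf x}(\mathbf y|\mathbf w)\prod_{i=1}^{q}P_{\mathbf x,\mathbf z}(r_i\,|\,r_1,\dots,r_{i-1}).\tag{1}$$

We show that each factor of the product can be read from the conditional effect of $\mathbf X$ on $\mathbf Y$ given $\mathbf W$ in a second model. That model has the same diagram, and its observed distribution is determined by $P$. So if the conditional effect is identifiable, every factor in (1) is.

## 2 Motivation: A One-Time Pad

Take the diagram with arcs $X\to W$, $X\leftrightarrow W$ and $W\leftrightarrow Y$, and any model for it in which $W$ is binary. Place a new fair coin $K$ on the arc $W\leftrightarrow Y$. Let the node $W$ report $W\oplus K$, where $\oplus$ is addition modulo 2, and let the node $Y$ report $K$.

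The new observed distribution $P^*$ can be computed from the old one. The node $W$ reports 0 with probability $1/2$ whatever its old value was, and when it does, $Y$ reveals that old value. Hence

$$P^*_x(Y=1\,|\,W=0)=P_x(W=1).$$

Any method of identifying $P_x(y|w)$ would therefore identify $P_x(w)$.

Two obstacles arise in a general diagram. First, the masked variable may have children that need its value. But a factor of (1) does not depend on later variables, so their mechanisms can be discarded. Second, the route to $\mathbf Y$ may cross variables that are still in use. These variables will carry the key in extra coordinates.

## 3 Notation and Definitions

Capital letters denote variables, small letters denote values, and bold type denotes sets. Fix an acyclic diagram $G$ on the observable variables $\mathbf V$, a topological order of $\mathbf V$, and disjoint sets $\mathbf X,\mathbf Y,\mathbf W\subseteq\mathbf V$.

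A *model for $G$* has independent unobserved variables $\mathbf U$ and, for each $V\in\mathbf V$, a discrete domain and a function $f_V$. This function computes $V$ from its parents $Pa(V)$ and some members of $\mathbf U$, and it may ignore any of its arguments. Two functions may share an unobserved argument only if their nodes are joined by a bidirected arc. The action $do(\mathbf x)$ replaces the functions of $\mathbf X$ by the constants $\mathbf x$. A model is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$.

When speaking of paths, we regard each bidirected arc as a fork with a hidden node in the middle. A *walk* $V_0,\dots,V_n$ is like a path, but may repeat nodes and edges. An interior position of a walk is a *collider* if both of its edges on the walk point into it. All other positions, including the two ends, are non-colliders. A walk is *open given* $\mathbf C$ if each interior position is a collider exactly when its node lies in $\mathbf C$.

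Two sets are d-separated by $\mathbf C$ if and only if no walk between them is open given $\mathbf C$. This is a standard form of d-separation (see, e.g., [Shachter, 1998]), and the Appendix recalls why it agrees with the definition by paths.

The main proof borrows one fact, the soundness of rule 2 [Pearl, 1995]; see also [Malinsky, Shpitser, & Richardson, 2019, Proposition 8]. Let $G_{\overline{\mathbf X}\underline{\mathbf S}}$ be $G$ without the arrows into $\mathbf X$ and the arrows out of $\mathbf S$.

**Rule 2.** *The rule applies to $\mathbf S\subseteq\mathbf W$ if $\mathbf X\cup(\mathbf W\setminus\mathbf S)$ d-separates $\mathbf S$ from $\mathbf Y$ in $G_{\overline{\mathbf X}\underline{\mathbf S}}$. In that case $P_{\mathbf x}(\mathbf y|\mathbf w)=P_{\mathbf x,\mathbf s}(\mathbf y|\mathbf w\setminus\mathbf s)$ whenever $P_{\mathbf x}(\mathbf w)>0$.*

**Definition 1 (back-door walk)** *A back-door walk for $P_{\mathbf x}(\mathbf y|\mathbf w)$ is a walk in $G$ from a node of $\mathbf W$ to a node of $\mathbf Y$ that avoids $\mathbf X$, is open given $\mathbf W$, and begins with an arrow into its first node. We write $\mathbf R$ for the set of nodes at which such walks start, and $\mathbf Z=\mathbf W\setminus\mathbf R$.*

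As in [Shpitser & Pearl, 2006b], positivity is not assumed, and support conditions are placed on the observations and actions under discussion. Call the values $\mathbf x$ and $\mathbf w=(\mathbf z,\mathbf r)$ *admissible* in a model if

- $P_{\mathbf x}(\mathbf w)>0$, and
- for both $\mathbf S=\mathbf X$ and $\mathbf S=\mathbf X\cup\mathbf Z$, we have $P(\mathbf s|\boldsymbol\pi)>0$ for each value $\boldsymbol\pi$ of $Pa(\mathbf S)\setminus\mathbf S$ that has positive probability.

Forcing variables to the values they would have taken anyway changes nothing, so $P_{\mathbf x,\mathbf z}(\mathbf r)\ge P_{\mathbf x}(\mathbf w)\ge P(\mathbf x,\mathbf w)$. Thus every term in (1) is defined at admissible values, and in a positive model all values are admissible.

**Definition 2 (identifiability)** *An effect is identifiable in $G$ if any two models for $G$ with the same domains and the same $P(\mathbf V)$ agree on it, for all $\mathbf y$ and all $\mathbf x,\mathbf w$ admissible in both. It is identifiable from positive distributions if this holds for any two such models that are positive.*

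As in the original statement, the definition ranges over all models for $G$. Domains are not fixed in advance.

## 4 Back-Door Walks and Rule 2

We first determine which observations can be exchanged for actions.

**Lemma 1** *Every back-door walk avoids $\mathbf Z$. Rule 2 applies to $\mathbf S\subseteq\mathbf W$ if and only if $\mathbf S\subseteq\mathbf Z$.*

*Proof:* An interior visit of a back-door walk to $\mathbf W$ is a collider. So the tail of the walk from any visit to $\mathbf W$ is again a back-door walk. This proves the first claim.

Suppose $\mathbf S$ meets $\mathbf R$. Take a back-door walk starting in $\mathbf S$, and keep its tail from the last visit to $\mathbf S$. This tail lies in $G_{\overline{\mathbf X}\underline{\mathbf S}}$ and is open given $\mathbf X\cup(\mathbf W\setminus\mathbf S)$, so rule 2 does not apply.

Conversely, suppose a walk from $\mathbf S$ to $\mathbf Y$ in $G_{\overline{\mathbf X}\underline{\mathbf S}}$ is open given $\mathbf X\cup(\mathbf W\setminus\mathbf S)$. Its first edge points into $\mathbf S$. An interior visit to $\mathbf X$ would be a non-collider, and an interior visit to $\mathbf S$ would be a collider. Openness forbids both. The walk is therefore a back-door walk, and $\mathbf S$ meets $\mathbf R$. □

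So $\mathbf Z$ is the unique maximal set to which rule 2 applies, and (1) follows from that rule and the chain rule.

## 5 Identifiability of Conditional Effects

The next lemma carries out the plan of Section 2.

**Lemma 2 (masking)** *Let $T\in\mathbf R$, and let $\mathbf A$ consist of the members of $\mathbf R$ that precede $T$. If $P_{\mathbf x}(\mathbf y|\mathbf w)$ is identifiable in $G$, then so is $P_{\mathbf x,\mathbf z}(t|\mathbf a)$.*

*Proof:* Choose a back-door walk $T=V_0,\dots,V_n$. By passing to a tail, we may assume that it visits $T$ only once. By Lemma 1, it avoids $\mathbf X\cup\mathbf Z$.

*The key.* Give each position $j$ a bit $b_j$, equal to the sum modulo 2 of the bits at the neighboring positions that point into $j$. If no neighboring position points into $j$, let $b_j$ be a new independent fair coin. Let $k$ be the number of coins. For $c\in\{0,1\}$,

$$b_0=c\ \text{ and all collider bits are }0\quad\Longleftrightarrow\quad\text{all }k\text{ coins equal }c,\tag{2}$$

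and in that event $b_n=c$.

To see this, take two successive non-collider positions. Either they are adjacent, and one bit copies the other, or a single collider lies between them, and its bit is their sum. So the collider bits vanish exactly when all non-collider bits are equal. Every non-collider bit is a coin or is copied from one, and (2) follows.

*The new model.* Let $M$ be a model in which $\mathbf x,\mathbf w$ are admissible, and let $t,\mathbf a$ be the values given by $\mathbf w$. We define a model $M^*$. The value of a node $V\ne T$ consists of an *old part*, together with the bits of all positions at which the walk visits $V$.

- If $V$ precedes $T$, its old part is computed by $f_V$ from $\mathbf U$ and the old parts of its parents.
- If $V$ follows $T$, its old part is a fixed constant, taken from $\mathbf x,\mathbf w$ when $V\in\mathbf X\cup\mathbf W$.
- The node $T$ evaluates $f_T$ on $\mathbf U$ and the old parts of its parents. It sets $I=1$ if the result is $t$, and $I=0$ otherwise. It reports only $I\oplus b_0$.

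The coins are new unobserved variables. A coin at an observable node is private to that node, and a coin at a hidden node is read only by the ends of its bidirected arc. Every other bit is computed from bits held by parents, observable or hidden, and no node but $T$ needs $b_0$. So $M^*$ is a model for $G$.

Run $M$ and $M^*$ with the same $\mathbf U$. The old parts before $T$ take their values in $M$, and $I$ indicates whether $T=t$ in $M$. Hence:

> (∗) The value of each node in $M^*$ is a fixed function of its value in $M$ and the coins.

This also holds under $do(\mathbf x)$ and $do(\mathbf x,\mathbf z)$, because $\mathbf X\cup\mathbf Z$ carries no bits. By (∗), the observed distribution $P^*$ of $M^*$ is determined by $P$.

Let $\mathbf w^*=(\mathbf z,\mathbf r^*)$ be the value of $\mathbf W$ in which $T$ reports 0, while the other nodes have old parts as in $\mathbf w$ and all bits 0. Then $\mathbf x,\mathbf w^*$ are admissible in $M^*$. Indeed, $\mathbf w$ becomes $\mathbf w^*$ when all coins are 1, so $P^*_{\mathbf x}(\mathbf w^*)\ge 2^{-k}P_{\mathbf x}(\mathbf w)>0$. Also, for either action $do(\mathbf s)$, a parent value $\boldsymbol\pi^*$ with positive probability arises through (∗) from some coin outcome and some $\boldsymbol\pi$ with positive probability. So $P^*(\mathbf s,\boldsymbol\pi^*)\ge2^{-k}P(\mathbf s,\boldsymbol\pi)>0$.

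*The conditional effect.* The bits held by $\mathbf R\setminus\{T\}$ are precisely the collider bits. So under $do(\mathbf x,\mathbf z)$, the event $\mathbf R=\mathbf r^*$ says that $\mathbf A=\mathbf a$ in $M$, that the collider bits vanish, and that $b_0=I$. By (2), this means that $\mathbf A=\mathbf a$ in $M$ and all coins equal $I$, and it forces $b_n=I$. The coins are independent of $\mathbf U$, so

$$P^*_{\mathbf x,\mathbf z}(\mathbf r^*)=2^{-k}P_{\mathbf x,\mathbf z}(\mathbf a),\qquad P^*_{\mathbf x,\mathbf z}(b_n=1,\mathbf r^*)=2^{-k}P_{\mathbf x,\mathbf z}(t,\mathbf a).$$

Dividing, and applying rule 2 in $M^*$, we get

$$P^*_{\mathbf x}(b_n=1\,|\,\mathbf w^*)=P_{\mathbf x,\mathbf z}(t\,|\,\mathbf a).\tag{3}$$

The bit $b_n$ is part of the value of $\mathbf Y$. By hypothesis, then, the left side of (3) is determined by $P^*$, and hence by $P$. □

The main theorem is now immediate.

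**Theorem 1 (Shpitser and Pearl)** *With $\mathbf Z$ the maximal subset of $\mathbf W$ to which rule 2 applies, the effects $P_{\mathbf x}(\mathbf y|\mathbf w)$ and $P_{\mathbf x,\mathbf z}(\mathbf y,\mathbf w\setminus\mathbf z)$ are either both identifiable in $G$ or both unidentifiable.*

*Proof:* If the joint effect is identifiable, then so is $P_{\mathbf x}(\mathbf y|\mathbf w)=P_{\mathbf x,\mathbf z}(\mathbf y,\mathbf r)/\sum_{\mathbf y'}P_{\mathbf x,\mathbf z}(\mathbf y',\mathbf r)$. If the conditional effect is identifiable, then by Lemma 2 so is every factor in (1), and hence so is their product. □

The same argument gives two later versions of the theorem.

**Theorem 2** *Theorem 1 holds for identifiability from positive distributions. Both versions remain true if the data consist, in place of $P$, of the distributions $P_{\mathbf s}(\mathbf V)$ for all sets $\mathbf S$ in a given family and all values $\mathbf s$.*

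*Proof:* See the Appendix. □

We turn to the algorithm **IDC** of [Shpitser & Pearl, 2006b], which has two steps.

1. While rule 2 applies to a single conditioning variable, turn that observation into an action.
2. Run the algorithm **ID** on the joint effect on $\mathbf Y$ and the remaining conditioning variables. Fail if it fails, and otherwise normalize the result over $\mathbf y$.

Only here do we need the unconditional theory [Shpitser & Pearl, 2006a], [Huang & Valtorta, 2006]. It states that **ID** succeeds exactly on the joint effects that are identifiable from positive distributions. It then returns a formula that is valid for positive $P$ and derivable by $do$-calculus and the rules of probability.

**Corollary 1 (soundness and completeness)** *If **IDC** succeeds, its output equals $P_{\mathbf x}(\mathbf y|\mathbf w)$ in every positive model, and is derivable by $do$-calculus and the rules of probability. If it fails, the effect is not identifiable, even from positive distributions.*

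*Proof:* Back-door walks avoid $\mathbf Z$, so moving members of $\mathbf Z$ into the action leaves the set of back-door walks unchanged. By Lemma 1, step 1 therefore moves exactly $\mathbf Z$, in whatever order it proceeds. Step 2 calls **ID** on $P_{\mathbf x,\mathbf z}(\mathbf y,\mathbf r)$. The first claim now follows from rule 2, and the second from Theorem 2. □

## 6 Connections to Existing Proofs

Two ingredients above come from the original proof [Shpitser & Pearl, 2006b]. One is the use of parity bits along a back-door path, with the conditioning variables observed to be zero. The other is the remark that the chain rule finishes the argument when the distribution of the conditioning variables is identifiable.

Most of the original proof deals with the opposite case. There the path and the hedge act on the same binary variables, so one must examine each way in which they can meet, and sometimes pass to a smaller hedge. In Lemma 2 the key and the given model interact only in the sum $I\oplus b_0$. It does not matter where the walk goes or what the model looks like.

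The proof in [Kivva, Etesami, & Kiyavash, 2023] factors the effect over C-components and invokes the completeness theorem for joint effects. It distinguishes two cases, divides the second into three subcases, and builds explicit pairs of models. Their Theorem 3 is the version of our Theorem 2 with positive distributions and experimental data.

Transforming given models, rather than building new ones, is also the method of [Karvanen, 2026]. That paper transfers non-identifiability to larger graphs and to faithful models, and for the latter it also gives variables a second coordinate. The mask itself is the classical one-time pad [Shannon, 1949]. The contribution here is identity (3), which turns each factor of the topologically ordered chain rule into an instance of the original conditional effect.

The extra coordinates have a cost. Finite domains stay finite, but they may grow, whereas the original construction is binary. The theorem places no restriction on domains, and we make no claim about the smallest counterexamples.

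## 7 Conclusions

We have proved the reduction of conditional to joint identification using rule 2, the chain rule and one change of model. The proof shows why no cancellation is possible once rule 2 is exhausted: each remaining observation has a back-door walk, and along that walk its value can be handed to the outcome. The reduction is thus independent of the theory of joint effects.

## Appendix

**Proof of Theorem 2.** Only Lemma 2 needs attention.

For positive models, make two changes to $M^*$, both using independent private noise. Draw the old part of each node after $T$ from a fixed distribution of full support. Flip each bit that is not a coin with probability $1/4$ as it is computed. The vector $(b_0,\dots,b_n)$ now has full support, and is independent of the old parts and $I$. So $M^*$ is positive when $M$ is, and $P^*$ is still determined by $P$.

Let $c_0,\dots,c_m$ be values for the non-collider bits, in order, so that $c_0$ refers to $b_0$ and $c_m$ to $b_n$. As in the proof of (2), each successive pair corresponds to one bit that is not a coin, either a copy or a collider bit, and each such bit arises once. For these values to occur with all collider bits 0, that bit must be flipped exactly when the pair differs. Therefore

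$$\Pr(c_0,\dots,c_m,\ \text{all collider bits }0)=2^{-k}\prod_{l=1}^m\mu(c_{l-1}\oplus c_l),\tag{4}$$

where $\mu(0)=3/4$ and $\mu(1)=1/4$.

Summing over $c_1,\dots,c_m$ shows that the event on the left of (2) still has probability $2^{-k}$ for either $c$. Given that event, $b_n\oplus c$ is a sum of $m$ independent bits with law $\mu$, so it equals 1 with probability $\delta=(1-2^{-m})/2$. The old parts after $T$ are independent of everything else and cancel on conditioning. Thus (3) becomes

$$P^*_{\mathbf x}(b_n=1\,|\,\mathbf w^*)=\delta+2^{-m}P_{\mathbf x,\mathbf z}(t\,|\,\mathbf a),$$

which still determines $P_{\mathbf x,\mathbf z}(t|\mathbf a)$.

For experimental data, consider any action $do(\mathbf s^*)$ on a set $\mathbf S$, in either version of $M^*$. Let $\mathbf s$ consist of the old parts of $\mathbf s^*$, with the value $t$ for $T$ if $T\in\mathbf S$. The old parts before $T$, together with $I$ if $T\notin\mathbf S$, behave as in $M$ under $do(\mathbf s)$. All observed values are fixed functions of these, of $\mathbf s^*$, and of the new randomness. So $P^*_{\mathbf s^*}$ is determined by $P_{\mathbf s}$. Hence the data of $M$ determine the data of $M^*$, which is all that the proof of Lemma 2 requires of them. □

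**Walks and paths.** Let $An(\mathbf C)$ consist of $\mathbf C$ and its ancestors. A path is d-connected given $\mathbf C$ if its colliders lie in $An(\mathbf C)$ and its interior non-colliders lie outside $\mathbf C$. Such a path becomes an open walk if, at each collider outside $\mathbf C$, we follow a shortest directed path to $\mathbf C$ and return along it.

Conversely, an open walk has the two properties just listed. Take a shortest walk with these properties and the same ends. If a node $N$ occurs at positions $i<j$, cut out the stretch between them. Only the merged position needs checking, and only if it is interior.

- If it is a non-collider, then so was $i$ or $j$, and $N\notin\mathbf C$.
- If it is a collider, then either $i$ was a collider, or the walk left $i$ along a directed path, which by acyclicity ended in a collider before $j$. In both cases $N\in An(\mathbf C)$.

This contradicts minimality, so the shortest walk is a d-connected path.

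**Remarks on the statement.** The proofs above do not use these remarks. They relate Theorem 1 to other readings of the original wording.

1. The set $\mathbf Z$ is also the largest $\mathbf S$ for which $P_{\mathbf x}(\mathbf y|\mathbf w)=P_{\mathbf x,\mathbf s}(\mathbf y|\mathbf w\setminus\mathbf s)$ holds in all models. If $\mathbf S$ meets $\mathbf R$, take a back-door walk that visits $\mathbf S$ only at its start. Let its nodes carry just the noisy bits, with the first reporting $b_0$, and let all other nodes be independent fair coins. Take $\mathbf w$ to be all zeros. By (4), the event $b_n=1$ has probability $\delta<1/2$ on the left side and $1/2$ on the right.

2. The appendix of [Shpitser & Pearl, 2006b] restates the theorem for $\mathbf Z=\emptyset$. In that case the condition $P_{\mathbf x}(\mathbf w)>0$ need not be imposed on the joint effect. Since $P^*_{\mathbf x}(\mathbf w^*)=2^{-k}P_{\mathbf x}(\mathbf a)$, Lemma 2 needs only $P_{\mathbf x}(\mathbf a)>0$ in its place. So the factors of the product in (1) are determined one after another until one of them vanishes, and if one does, the joint effect is zero.

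## References

[Huang & Valtorta, 2006] Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *UAI*, 2006. arXiv:1206.6831.

[Karvanen, 2026] J. Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

[Kivva, Etesami, & Kiyavash, 2023] Y. Kivva, J. Etesami, and N. Kiyavash. On identifiability of conditional causal effects. In *UAI*, 2023. arXiv:2306.11755.

[Lee, Correa, & Bareinboim, 2020] S. Lee, J. D. Correa, and E. Bareinboim. General transportability: synthesizing observations and experiments from heterogeneous domains. In *AAAI*, 2020.

[Malinsky, Shpitser, & Richardson, 2019] D. Malinsky, I. Shpitser, and T. Richardson. A potential outcomes calculus for identifying conditional path-specific effects. In *AISTATS*, 2019. arXiv:1903.03662.

[Pearl, 1995] J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82(4):669–688, 1995.

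[Shachter, 1998] R. D. Shachter. Bayes-Ball: the rational pastime. In *UAI*, 1998.

[Shannon, 1949] C. E. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 28(4):656–715, 1949.

[Shpitser & Pearl, 2006a] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

[Shpitser & Pearl, 2006b] I. Shpitser and J. Pearl. Identification of conditional interventional distributions. In *UAI*, 2006. arXiv:1206.6876.

[Tian, 2004] J. Tian. Identifying conditional causal effects. In *UAI*, 2004. arXiv:1207.4161.
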